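\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand\fg[1]{[\ddagger #1]}
\newcommand\LF{\mathcal L_{\Box\ddagger}}
\newcommand\Ax{\mathrm{Ax}}
\newcommand\M{\mathcal M}
\newcommand\U{\mathcal U}
\newcommand\eps{\varepsilon}
\newcommand\lr{\leftrightarrow}
\newcommand\bb{\blacksquare}
\newcommand\ctx[1]{\langle #1\rangle}
\newcommand\nm[1]{\mathit{#1}}

\begin{document}
\title{Irrelevant atoms shorten proofs about forgetting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fern\'andez-Duque et al.\ axiomatized the uniform forgetting of propositional formulas over $K$, $T$, $K4$, $K5$, $S4$ and $S5$. We study how long derivations in their system must be. Over $K$, $T$, $K4$ and $S4$, some valid formulas of size $n$ require $2^{2^{\Omega(n/\log^2 n)}}$ lines if only their own atoms may be used. The same bound applies to the method of the completeness proof, which removes forgetting and then reasons in modal logic.

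With atoms that do not occur in them, these formulas have derivations of size $2^{O(n)}$. In fact, over $K$ and $T$ every valid formula of the language of knowledge and forgetting has a derivation of size $2^{O(n^2)}$. Over $K5$ and $S5$ this needs no extra atoms. Over $K4$ and $S4$ there is no single-exponential bound unless {\sc ExpSpace} lies in the exponential hierarchy. We also give forgetting-free theorems $\theta$ that need exponentially many lines over $K$, $T$ and $K4$, although $\Box q\to\theta$, with $q$ a new atom, has derivations of polynomial size. The upper bounds use the system's convention that all propositional tautologies are axioms.
\end{abstract}

\section{Introduction}

Logics of epistemic change are often axiomatized by reduction: the axioms remove the dynamic operators, and the resulting formula is proved in modal logic. The cost of the removal has been studied through succinctness \cite{Lutz,French} and computational complexity \cite{AS}, and there is recent work on structural calculi for these logics \cite{LP,LS}. Less is known about the length of derivations, and about whether reducing first is a good way to use the axioms.

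We take up this question for the logic of \emph{uniform forgetting} of Fern\'andez-Duque, Nepomuceno-Fern\'andez, Sarri\'on-Morrillo, Soler-Toscano and Vel\'azquez-Quesada \cite{FD}, which extends the forgetting of atoms \cite{DHLM} to arbitrary propositional formulas. Their main theorem is completeness by reduction over six modal logics. It comes with no bound on derivations, and we know of no later one.

For modal logic itself, Hrube\v s \cite{H07,H09} proved exponential lower bounds on the number of lines in $K$, $K4$ and $S4$, by turning derivations into monotone circuits. Je\v r\'abek \cite{J09} extended these bounds to transitive logics of unbounded branching, and showed that a substitution rule gives an exponential speed-up there. Our lower bounds use Hrube\v s's method and versions of his clique--colouring formulas. Our upper bounds borrow Je\v r\'abek's idea of removing hypotheses one at a time by substituting truth values. The logic of forgetting, however, is not closed under substitution, so such steps have to be imitated by acts of forgetting. Whether this is possible depends on the atoms available and on what the agent knows.

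\smallskip

Call a derivation \emph{pure} if it uses only the atoms of its conclusion. In modal logic purity is free, since other atoms can be replaced by $\top$. We show that in the logic of forgetting it can cost a whole exponential. The worst-case bounds for valid formulas of size $n$ are as follows, with all tautologies admitted as axioms, as in \cite{FD}.

\begin{center}\small
\begin{tabular}{lll}
\toprule
Base logic & Pure derivations & Arbitrary derivations\\
\midrule
$K$, $T$ & at least $2^{2^{\Omega(n/\log^2n)}}$ lines & size at most $2^{O(n^2)}$\\
$K4$, $S4$ & at least $2^{2^{\Omega(n/\log^2n)}}$ lines & no size bound $2^{n^{O(1)}}$ $(*)$\\
$K5$, $S5$ & size at most $2^{O(n^2)}$ & size at most $2^{O(n^2)}$\\
\bottomrule
\end{tabular}
\end{center}
Entry $(*)$ assumes that {\sc ExpSpace} is not contained in the exponential hierarchy. The others are unconditional, and size $2^{\Omega(n)}$ is needed in every case. Thus over $K$ and $T$ the completeness proof can be improved by exactly one exponential.

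We also show that over $K$, $T$ and $K4$ the system is exponentially faster than its base logic on some formulas that never mention forgetting, and that it still has an exponential lower bound on other such formulas. This carries Hrube\v s's bound to a strictly stronger calculus.

\paragraph{Layout of the paper} Section \ref{basic} describes the system, and Section \ref{count} prepares the lower bounds. Section \ref{pure} treats pure derivations. Section \ref{fact} concerns formulas without forgetting, and shows in a simple case how auxiliary atoms help. Section \ref{aux} proves the upper bound for $K$ and $T$, and Section \ref{other} completes the table.

\section{Basic definitions}\label{basic}

The set of atoms is infinite. \emph{Static} formulas are built from atoms and $\top$ by $\neg$, $\wedge$ and $\Box$. The language $\LF$ adds $\fg\pi\varphi$ for propositional $\pi$, expressing that $\varphi$ holds however the agent forgets whether $\pi$. Modal depth counts only $\Box$.

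An \emph{assignment} is a finite partial function from atoms to truth values, and $\eps$ is the empty one. We write $fa$ for $f$ overwritten by $a$, and $\gamma^a$ for the result of substituting the values of $a$ in a propositional formula $\gamma$. A non-tautological clause is identified with the assignment that falsifies its literals. A \emph{choice} for $\pi$ is a pair $(a,b)$ consisting of a prime implicate of $\pi$ and one of $\neg\pi$. Tautologies and contradictions have no choices.

Let $\M$ be a Kripke model and $H$ a finite family of assignments. The model $\M\times H$ has a world $(w,f)$ for each world $w$ and member $f$ of $H$. Its valuation is that of $w$ overwritten by $f$, and it sees $(w',f')$ iff $w$ sees $w'$. For any assignments $a,b$, put $a_0=\eps$, $a_1=a$, $a_2=b$. The auxiliary formula $[a,b]_i\varphi$ holds at $w$ iff $\varphi$ holds at the $i$-th copy of $w$ in $\M\times(a_0,a_1,a_2)$. Finally, $\fg\pi\varphi$ holds iff $[a,b]_0\varphi$ holds for every choice $(a,b)$ for $\pi$.

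\begin{definition}[The system of \cite{FD}]
Let $\Lambda$ be one of $K$, $T$, $K4$, $K5$, $S4$, $S5$. The system $\Lambda+\Ax$ has all tautologies, the modal schemas of $\Lambda$, modus ponens, distribution and necessitation for $\Box$ and for every $[a,b]_i$, and
\begin{align*}
\fg\pi\varphi&\lr\textstyle\bigwedge\{[a,b]_0\varphi:(a,b)\text{ a choice for }\pi\},\tag{R1}\\
[a,b]_ip&\lr p^{a_i},\tag{R2}\\
[a,b]_i\neg\varphi&\lr\neg[a,b]_i\varphi,\tag{R3}\\
[a,b]_i(\varphi\wedge\psi)&\lr[a,b]_i\varphi\wedge[a,b]_i\psi,\tag{R4}\\
[a,b]_i\Box\varphi&\lr\Box([a,b]_0\varphi\wedge[a,b]_1\varphi\wedge[a,b]_2\varphi).\tag{R5}
\end{align*}
All schemas range over the full language, auxiliary modalities included.
\end{definition}

By \cite[Theorem 2]{FD}, this system is sound and complete for $\Lambda$-models. A derivation is a sequence of \emph{lines}, which may be reused. The \emph{size} of a formula or derivation is its number of symbols, with $\pi$, $a$ and $b$ written in full and an atom counting as one symbol. Atoms in $\pi$, $a$ and $b$ count as occurring in the formula.

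\begin{example}\label{easy}
The formula $\pi=\bigvee_{i\le n}(p_i\wedge q_i)$ has $2^n$ prime implicates. A derivation of $\fg\pi\top$ must use {\rm(R1)} for this $\pi$, because the rest of the system stays sound if every $\fg\pi\psi$ is read as $\bot$. So size $2^{\Omega(n)}$ is unavoidable over all six logics.
\end{example}

The next definition records the combined effect of several acts.

\begin{definition}
A \emph{history} is a finite set $H$ of assignments containing $\eps$. Put $H[a,b]=\{fa_i:f\in H,\ i\le2\}$. For $e\in H$, the static formula $\psi^{H,e}$ is defined by commuting with $\top,\neg,\wedge$, expanding $\fg\pi$ as in {\rm(R1)}, and setting
\[
p^{H,e}=p^e,\qquad(\Box\psi)^{H,e}=\Box\psi^H,\qquad([a,b]_i\psi)^{H,e}=\psi^{H[a,b],\,ea_i},
\]
where $\psi^H=\bigwedge_{f\in H}\psi^{H,f}$. We write $\psi^*$ for $\psi^{\{\eps\},\eps}$.
\end{definition}

\begin{lemma}\label{sem}
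$\M,w\models\psi^{H,e}$ iff $\M\times H,(w,e)\models\psi$. Hence $\psi^*$ is equivalent to $\psi$, and if $\psi$ is $\Lambda$-valid then so is every $\psi^{H,e}$.
\end{lemma}
\begin{proof}
Use induction on $\psi$, allowing $H$ to be a family with repetitions, which only repeat conjuncts. For $[a,b]_i$, note that $(\M\times H)\times(a_0,a_1,a_2)$ is the product of $\M$ with the family $(fa_i)_{f,i}$. Reflexivity, transitivity and Euclideanness pass from $\M$ to $\M\times H$.
\end{proof}

\begin{lemma}\label{cost}
The following hold in $K+\Ax$.
\begin{enumerate}
\item If $\gamma$ is static, of size $s$ and modal depth $d$, then $[a,b]_i\gamma\lr\gamma^{\{\eps,a,b\},a_i}$ has a pure derivation of size polynomial in $3^ds+|a|+|b|$.
\item If $\varphi\in\LF$ has size $n$ and modal depth less than $d$, then $\varphi^*$ has $2^{O(n)}$ distinct subformulas, and $\varphi\lr\varphi^*$ has a pure derivation of size $2^{O(nd)}$.
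\end{enumerate}
\end{lemma}
\begin{proof}
For (1), apply (R2)--(R5) to each subformula and each $i$, using necessitation for $\top$. For (2), a formula $\pi$ has at most $9^{|\pi|}$ choices. So each subformula occurrence of $\varphi$ is translated with at most $9^n$ histories, each with at most $3^n$ members. This bounds the number of subformulas and gives $|\varphi^*|\le2^{O(nd)}$.

Now derive $\psi\lr\psi^*$ from the inside out. At $\fg\pi\psi$, use (R1), replace $\psi$ by $\psi^*$ with distribution and necessitation, and apply (1). Since overwriting is associative, $(\psi^*)^{H,\eps}$ and $\psi^{H,\eps}$ differ only in the order, grouping and repetition of conjuncts. Their equivalence therefore has a derivation polynomial in their size.
\end{proof}

\section{Counting distribution axioms}\label{count}

A short derivation uses few distribution axioms. It is therefore sound for an agent who can conjoin only a few pairs of the things she knows. We make this precise by putting Hrube\v s's argument \cite{H07,H09} in the form of the fusion method \cite{Raz,Kar}.

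Fix $k^2$ vertices, and let $\Gamma$ be the set of all maps from them to $k$ colours. Put $\Gamma_{vv'}=\{g\in\Gamma:g(v)\ne g(v')\}$. We use the theorem of Alon and Boppana \cite{AB} (see also \cite{Kra}) in the following form: \emph{a monotone circuit on graphs with $k^2$ vertices that accepts all $2k$-cliques and rejects all $k$-colourable graphs has size $2^{\Omega(\sqrt k)}$.}

\begin{definition}
Let $Q$ be a set of $2k$ vertices. A \emph{$Q$-family} is an upward closed family $\U$ of subsets of $\Gamma$ such that $\varnothing\notin\U$ and $\Gamma_{vv'}\in\U$ for all distinct $v,v'\in Q$. A family \emph{respects} a pair $(A,B)$ if it contains $A\cap B$ whenever it contains $A$ and $B$.
\end{definition}

\begin{lemma}\label{fusion}
There is $\eta>0$ such that, for large $k$, any list of at most $2^{\eta\sqrt k}$ pairs of subsets of $\Gamma$ is respected by a $Q$-family for some $Q$.
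\end{lemma}
\begin{proof}
For a graph $G$, let $\U_G$ be the least upward closed family that respects the list and contains $\Gamma$ and the sets $\Gamma_{vv'}$ for the edges of $G$. Let $\mathcal S$ consist of $\varnothing$, $\Gamma$, all $\Gamma_{vv'}$, the members of the pairs, and the intersection of each pair. We obtain $\U_G\cap\mathcal S$ from the generators in $|\mathcal S|$ rounds, each adding supersets and listed intersections within $\mathcal S$. So a monotone circuit of size $O(|\mathcal S|^3)$ decides whether $\varnothing\in\U_G$.

A proper colouring of $G$ belongs to every member of $\U_G$, so the circuit rejects $k$-colourable graphs. For small $\eta$ it must also reject some $2k$-clique $G$, and $\U_G$ is as required.
\end{proof}

\begin{definition}
Let $\Lambda\in\{T,K4,S4\}$. A \emph{$\Lambda$-scene} is a $\Lambda$-model partitioned into a set $Y_*$ and non-empty sets $Y_g$ for $g\in\Gamma$. For $K4$ and $S4$ we require every successor of a world $y$ to lie in $Y_*\cup\{y\}$. Put $\|\delta\|=\{g:\delta\text{ holds throughout }Y_g\}$.

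Given a scene, a $Q$-family $\U$ and truth values for the atoms, define $\Vdash$ on static formulas by the Boolean clauses and by letting $\Vdash\Box\delta$ iff
\begin{center}
{\rm(i)} $\delta$ holds throughout $Y_*$,\quad{\rm(ii)} $\|\delta\|\in\U$,\quad and {\rm(iii)} $\Vdash\delta$,
\end{center}
where {\rm(iii)} is omitted for $K4$. If $\Vdash\delta$, we call $\delta$ \emph{accepted}.
\end{definition}

\begin{lemma}\label{sound}
Consider a $\Lambda$-scene and a derivation in $\Lambda+\Ax$, and let $H$ range over histories on the atoms of the derivation. Suppose that, for each axiom $\Box(\psi\to\chi)\to(\Box\psi\to\Box\chi)$ in it and each $H$ such that $(\psi\to\chi)^H$ and $\psi^H$ hold throughout $Y_*$, the family $\U$ respects
\begin{equation}\label{pairs}
\bigl(\|(\psi\to\chi)^H\|,\ \|\psi^H\|\bigr).
\end{equation}
Then $\Vdash\varphi^{H,e}$ for every line $\varphi$, every $H$ and every $e\in H$.
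\end{lemma}
\begin{proof}
We use induction on the derivation. Tautologies, (R1)--(R4) and distribution for $[a,b]_i$ translate to tautologies. The two sides of (R5) translate to boxes with tautologically equivalent contents, which $\Vdash$ does not distinguish. Distribution for $\Box$ follows from the hypothesis, since $(\psi\to\chi)^H\wedge\psi^H\to\chi^H$ is a tautology and $\U$ is upward closed.

Axiom $T$ follows from (iii) and $e\in H$. For axiom $4$, suppose $\Vdash\Box\delta$. By (i) and the condition on successors, every world satisfying $\delta$ satisfies $\Box\delta$. Hence $\Vdash\Box\Box\delta$.

Modus ponens is immediate. The translations of $[a,b]_i\psi$ are among those of $\psi$, which handles necessitation for $[a,b]_i$. Finally, if $\Box\psi$ is inferred from $\psi$, then $\psi^H$ holds throughout the scene by soundness and Lemma \ref{sem}, and it is accepted by induction. As $\Gamma\in\U$, we get $\Vdash\Box\psi^H$.
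\end{proof}

\section{Pure derivations}\label{pure}

There are at most $2^{3^\ell}$ histories on $\ell$ atoms. We will exploit this by describing an exponentially large clique with very few atoms. The first step is to obtain Boolean quantifiers by repeatedly forgetting one formula.

Fix atoms $p_1,\dots,p_\ell$. A valuation of them is regarded both as an assignment and as a conjunction of literals. It is \emph{marked} if it makes $p_1$ true, and is a \emph{label} otherwise. Let $\pi$, of size $O(\ell^2)$, say that an odd number of these atoms are true. The choices for $\pi$ are exactly the pairs of an even and an odd valuation.

\begin{definition}
\emph{Templates} are given by
\[\psi::=\top\mid x_j\mid\neg\psi\mid\psi\wedge\psi\mid\Box_\lambda\psi\mid\forall x_j\,\psi,\]
where $\lambda$ is a label, $\Box_\lambda\psi$ stands for $\Box(\lambda\to\psi)$, and distinct quantifiers bind distinct variables. For closed $\psi$, the static formula $\psi^\flat$ expands each $\forall x_j$ as a conjunction over $\top,\bot$.

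Choose pairwise distinct marked valuations $u_j^0,u_j^1$ (even) and $u_j$ (odd). The formula $\psi^\sharp\in\LF$ is obtained by replacing $x_j$ with $\Diamond u^1_j$, and $\forall x_j\,\chi$ with
\[\fg\pi\bigl(\Diamond u_j\wedge(\Diamond u_j^0\vee\Diamond u_j^1)\to\chi^\sharp\bigr).\]
\end{definition}

For a template with $s$ symbols we can take $\ell=O(\log s)$, and then $\psi^\sharp$ has size $O(s\log^2s)$. Put $\nm{Clean}_d=\bigwedge_{j\le d}\Box^j(\neg p_1\wedge\Diamond\top)$.

\begin{lemma}\label{quant}
Let $\psi$ be a closed template of modal depth less than $d$.
\begin{enumerate}
\item $\nm{Clean}_d\to(\psi^\sharp\lr\psi^\flat)$ is valid.
\item If $p_1$ is false throughout an $S4$-scene and is not accepted, then $\nm{Clean}_d$ and $(\psi^\sharp)^*\lr\psi^\flat$ are accepted.
\end{enumerate}
\end{lemma}
\begin{proof}
Every history that arises consists of $\eps$ and total valuations, so $H[a,b]=H\cup\{a,b\}$. For marked $u$, the formula $(\neg u)^H$ is contradictory if $u\in H$ and equivalent to $\neg u$ otherwise. Thus $(\Diamond u)^{H,\eps}$ holds iff $u\in H$, at any world that has successors but no marked ones. In (2) the same is true of acceptance, since $\Gamma\in\U$ and $\varnothing\notin\U$. These two facts also give $\Vdash\nm{Clean}_d$.

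For values $\beta$ of the variables bound above a subtemplate $\chi$, let $H_\beta$ consist of $\eps$ and the corresponding $u_j$ and $u_j^{\beta(x_j)}$. By induction, $(\chi^\sharp)^{H_\beta,\eps}$ agrees with the expansion of $\chi$ under $\beta$. In (1) this is claimed at the worlds where $\chi$ is evaluated, and in (2) at all worlds and for acceptance.

The case of a variable was just settled. For $\forall x_j$, the antecedent holds exactly for the choices $(u_j^0,u_j)$ and $(u_j^1,u_j)$, which give the two extensions of $\beta$. For $\Box_\lambda$, every member of $H_\beta$ other than $\eps$ falsifies $\lambda$, so only the conjunct for $\eps$ matters.
\end{proof}

Data will be stored in the model. Take distinct labels $\mathsf A,\mathsf B,\mathsf C,\mathsf L_1,\mathsf L_2,\dots$. A \emph{$\lambda$-record} of a bit string is a world labelled $\lambda$ with one leaf child, labelled $\mathsf L_j$, for each position $j$ where the string has a $1$. With $\Diamond_\lambda=\neg\Box_\lambda\neg$, records are read by
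\[\nm{Rec}_\lambda(\vec x)=\Diamond_\lambda\textstyle\bigwedge_j(\Diamond_{\mathsf L_j}\top\lr x_j).\]

\begin{theorem}\label{double}
There are $K$-valid formulas $\varphi_m\in\LF$, of size $O(m\log^2m)$ and modal depth $5$, with $O(\log m)$ atoms, such that every derivation of $\varphi_m$ in $S4+\Ax$ using at most $m/4$ atoms has $2^{\Omega(2^{m/2})}$ lines. The same therefore holds over $K$, $T$ and $K4$.
\end{theorem}
\begin{proof}
Put $k=2^m$. Let $i,i'$ be tuples of $m+1$ variables, let $v,v'$ be tuples of $2m$ variables (vertices), and let $c$ be a tuple of $m$ variables (colours). With bound variables renamed apart, let $\Theta$ be the template $\Theta_1\wedge\Theta_2\to\Theta_3$, where
\begin{align*}
\Theta_1={}&\forall i\,\exists v\,\nm{Rec}_{\mathsf A}(i,v),\\
\Theta_2={}&\forall i\,i'v\,v'\,\bigl(i\ne i'\wedge\nm{Rec}_{\mathsf A}(i,v)\wedge\nm{Rec}_{\mathsf A}(i',v')\\
&\hspace{6em}\to\Box_{\mathsf C}\neg\exists c\,(\nm{Rec}_{\mathsf B}(v,c)\wedge\nm{Rec}_{\mathsf B}(v',c))\bigr),\\
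\Theta_3={}&\Box_{\mathsf C}\neg\forall v\,\exists c\,\nm{Rec}_{\mathsf B}(v,c).
\end{align*}
Then $\Theta^\flat$ is valid. Indeed, $\Theta_1$ provides vertices $v_i$ for $2k$ indices $i$. A successor refuting $\Theta_3$ would give $v_i$ and $v_{i'}$ a common colour for some $i\neq i'$, against $\Theta_2$. By Lemma \ref{quant}, $\varphi_m=\nm{Clean}_4\to\Theta^\sharp$ is valid. It has the stated dimensions because $\Theta$ has $O(m)$ symbols.

For $Q=\{v_i:i<2k\}$, build an $S4$-scene as follows. For each $g\in\Gamma$, take a world $y_g$ labelled $\mathsf C$ whose children are $\mathsf B$-records of the pairs $(v,g(v))$. Add separate $\mathsf A$-records of the pairs $(i,v_i)$, and take the reflexive transitive closure. Atoms other than $p_1,\dots,p_\ell$ are false everywhere. Let $Y_g=\{y_g\}$, and let $Y_*$ contain the remaining worlds. Since no $y_g$ sees an $\mathsf A$-record, the sets $\|\delta\|$ do not depend on $Q$.

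A derivation with $s$ lines and at most $m/4$ atoms yields at most $s\cdot2^{3^{m/4}}$ pairs \eqref{pairs}. Suppose this number is at most $2^{\eta\sqrt k}$. Take $Q$ and $\U$ from Lemma \ref{fusion}, and let the accepted atoms form an unused label. By Lemmas \ref{sound} and \ref{quant}, $\Theta^\flat$ is accepted.

We now evaluate it directly. The box in $\nm{Rec}_{\mathsf A}(i,v)$ satisfies (ii) and (iii) trivially, so $\nm{Rec}_{\mathsf A}(i,v)$ is accepted iff $v=v_i$. The contents of the boxes $\Box_{\mathsf C}$ satisfy (i) and (iii) trivially. They define $\Gamma_{vv'}$ in $\Theta_2$, and $\varnothing$ in $\Theta_3$. Hence $\Theta_1^\flat$ and $\Theta_2^\flat$ are accepted and $\Theta_3^\flat$ is not, a contradiction.

Therefore $\log_2s>\eta2^{m/2}-3^{m/4}$, and $3^{m/4}=o(2^{m/2})$.
\end{proof}

\begin{corollary}
For $\Lambda\in\{K,T,K4,S4\}$, every derivation of the reduced formula $\varphi_m^*$ in the modal logic $\Lambda$ has $2^{\Omega(2^{m/2})}$ lines, whatever atoms it uses.
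\end{corollary}
\begin{proof}
Replace atoms foreign to $\varphi_m$ by $\top$, and append the derivation of Lemma \ref{cost}(2). This gives a pure derivation of $\varphi_m$ with only $2^{O(m\log^2m)}$ further lines.
\end{proof}

\section{The effect of knowing an irrelevant fact}\label{fact}

From here on derivations may use any atoms. Take atoms $r_{iv}$ for $i<2k$ and vertices $v$, and atoms $s_{vc}$ for vertices $v$ and colours $c$. Let $\nm{Fun}$ say that for each $v$ exactly one $s_{vc}$ is true, and put $\nm{Same}_{vv'}=\nm{Fun}\wedge\bigvee_c(s_{vc}\wedge s_{v'c})$. The following static formula has size polynomial in $k$:
\[
\theta_k=\Bigl(\bigwedge_i\bigvee_vr_{iv}\wedge\bigwedge_{i\ne i'}\bigwedge_{v,v'}(r_{iv}\wedge r_{i'v'}\to\Box\neg\nm{Same}_{vv'})\Bigr)\to\Box\neg\nm{Fun}.
\]
It is valid by the pigeonhole principle.

\begin{theorem}\label{static}
Let $\Lambda\in\{K,T,K4\}$, and let $q$ be an atom not in $\theta_k$.
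\begin{enumerate}
\item Every derivation of $\theta_k$ in $\Lambda+\Ax$ has $2^{\Omega(\sqrt k)}$ lines.
\item $\Box q\to\theta_k$ has a derivation of size $k^{O(1)}$ in $\Lambda+\Ax$.
\item Every derivation of $\Box q\to\theta_k$ in $\Lambda$ has $2^{\Omega(\sqrt k)}$ lines.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) It suffices to treat $T$ and $K4$. Let the worlds of the scene be all valuations of the atoms of the derivation, with the universal relation for $T$ and the empty one for $K4$. Let $Y_g$ consist of those in which $s_{vc}$ is true exactly when $g(v)=c$. Thus $Y_*$ is where $\nm{Fun}$ fails.

For each $\psi$ there is a set $[\![\psi]\!]$ such that, for all $H$ and $f\in H$, we have $y\models\psi^{H,f}$ iff $yf\in[\![\psi]\!]$. This follows by induction. For $[a,b]_i\psi$ take $\{y:ya_i\in[\![\psi]\!]\}$. The formula $\Box\psi^H$ is always true for the empty relation. For the universal relation it is true iff $[\![\psi]\!]$ contains every world, because $\eps\in H$.

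We claim that if $\psi^H$ holds throughout $Y_*$, then
\[\|\psi^H\|=\{g:Y_g\subseteq[\![\psi]\!]\}.\]
The inclusion from left to right uses $\eps\in H$. Conversely, let $y\in Y_g\subseteq[\![\psi]\!]$ and $f\in H$. If $f$ sets no atom $s_{vc}$, then $yf\in Y_g$. Otherwise flip one such atom in $y$. The result $y'$ lies in $Y_*$, so $yf=y'f\in[\![\psi]\!]$.

Thus each distribution axiom contributes only one pair \eqref{pairs}, however many histories there are. If there were at most $2^{\eta\sqrt k}$ lines, take $Q$ and $\U$ from Lemma \ref{fusion}. Accept $r_{iv}$ iff $v$ is the $i$-th element of $Q$, and accept no other atom. The antecedent of $\theta_k$ is accepted, since $\|\neg\nm{Same}_{vv'}\|=\Gamma_{vv'}$. Its consequent is not, since $\|\neg\nm{Fun}\|=\varnothing$. This contradicts Lemma \ref{sound}.

(2) List the $r_{iv}$ as $r_1,\dots,r_h$. Take new atoms $z_1,\dots,z_h$, also written $z_{iv}$, and $q_2,\dots,q_{h+1}$, and put $q_1=q$. Let $\Box_0=\Box$ and $\Box_j\gamma=\Box(\neg q_1\wedge\dots\wedge\neg q_j\to\gamma)$. Write $\theta^{(j)}$ for $\theta_k$ with $\Box_j$ in place of $\Box$. For $j=h,\dots,0$ we derive
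\[
S_j=\Bigl(\Box_jq_{j+1}\wedge\bigwedge_{l\le j}\bigl((r_l\to\Box_jz_l)\wedge(\neg r_l\to\Box_j\neg z_l)\bigr)\Bigr)\to\theta^{(j)}.
\]
For $S_h$, the antecedents of $S_h$ and $\theta^{(h)}$ give $\Box_h\bigvee_vz_{iv}$ for each $i$. By cases on $r_{iv}$ and $r_{i'v'}$, they also give $\Box_h(z_{iv}\wedge z_{i'v'}\to\neg\nm{Same}_{vv'})$ for $i\ne i'$. The contents of these polynomially many boxes tautologically imply $\neg\nm{Fun}$.

Given $S_j$, let $a$ make $q_j$ false, and $q_{j+1}$ and $z_j$ true. Necessitation for $[a,\eps]_0$ and Lemma \ref{cost}(1) replace each $\Box_j\gamma$ by $\Box_j\gamma\wedge\Box_{j-1}\gamma^a$.\footnote{The system of \cite{FD} allows arbitrary pairs of clauses. Pairs that are choices would suffice, here and below: extend $a$ by the two values of a dummy atom, which gives a choice for a parity formula.} Under the hypothesis $\Box_{j-1}q_j$, the first conjunct holds vacuously. We thus obtain $r_j\to S_{j-1}$. Making $z_j$ false instead gives $\neg r_j\to S_{j-1}$. Each step has polynomial size, and $S_0$ is $\Box q\to\theta_k$.

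(3) Substitute $\top$ for $q$ in the static derivation, and apply (1).
\end{proof}

\section{Derivations with auxiliary atoms}\label{aux}

In Theorem \ref{static}(2), the excluded case $\neg q$ served as a place where forgetting could store truth values. An arbitrary formula supplies no such hypothesis. We will show that wherever forgetting has a visible effect, some case is excluded and can be used in the same way.

Throughout this section $\Lambda\in\{K,T\}$, and $\varphi\in\LF$ is $\Lambda$-valid, of size $n$ and modal depth less than $d$. Let $P$ be its set of atoms, and let $u$ range over valuations of $P$. A formula is \emph{cheap} if it has a derivation of size $2^{O(nd)}$. Since lines are reused, costs add, and we can afford $2^{O(nd)}$ steps of this size. The derivations in Lemmas \ref{flat} and \ref{tree} are static.

Let $\psi^-$ result from $\psi$ by deleting $\fg\pi$ when $\pi$ is contingent, and replacing $\fg\pi\chi$ by $\top$ otherwise. A \emph{profile} $\tau$ is a conjunction that contains $\Box\psi^-$ or its negation for each subformula $\Box\psi$ of $\varphi$. Put
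\[
\nm{Gap}_{\tau,u}=\Diamond\tau\wedge\neg\Diamond(\tau\wedge u),\qquad\nm{Gap}=\bigvee_{\tau,u}\nm{Gap}_{\tau,u},\qquad\bb\gamma=\bigwedge_{j\le d}\Box^j\gamma.
\]
The \emph{kinds} are $\kappa_0=\neg\bb\neg\nm{Gap}$ and the formulas $\bb\neg\nm{Gap}\wedge\tau\wedge u$. Their disjunction is a tautology. The \emph{basic} formulas are the atoms in $P$ and the subformulas of $\varphi^*$ that begin with $\Box$. There are $2^{O(n)}$ profiles, kinds and basic formulas.

\begin{lemma}\label{flat}
If $\kappa\ne\kappa_0$ is a kind and $\chi$ is basic, then $\kappa\to\chi$ or $\kappa\to\neg\chi$ is cheap.
\end{lemma}
\begin{proof}
It suffices to derive
\[\textstyle\bigwedge_{l<j}\Box^l\neg\nm{Gap}\to(\Box\psi^H\lr\Box\psi^-)\]
whenever $\Box\psi$ is a subformula of $\varphi$ of depth at most $j$ that is translated with history $H$ in $\varphi^*$. We use induction on $j$. Under the box, the induction hypothesis lets us replace $\psi^{H,f}$ by $\psi^-_f$, the result of applying $f$ to those atoms of $\psi^-$ that lie outside all boxes. It remains to derive $\neg\nm{Gap}\to(\Box\bigwedge_{f\in H}\psi^-_f\lr\Box\psi^-)$.

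From left to right, use $\eps\in H$. For the converse, each $\tau\wedge u$ tautologically decides $\psi^-$. Call $\tau$ bad if $\tau\wedge u$ implies $\neg\psi^-$ for some $u$. Then $\Box\psi^-$ gives $\neg\Diamond(\tau\wedge u)$, and $\neg\nm{Gap}$ gives $\Box\neg\tau$. The negations of the bad profiles together tautologically imply every $\psi^-_f$.
\end{proof}

Next we name the worlds of a potential countermodel. A \emph{node} is a sequence of at most $d$ pairs $(\Box\psi,\kappa)$, with $\Box\psi$ basic and $\kappa$ a kind. A \emph{cell} of a non-empty node $t$ is a pair $c=(t,\chi)$ with $\chi$ basic. Number the cells $1,\dots,N$, with those of shorter nodes first. Then $N=2^{O(nd)}$. For each cell $c=(t,\chi)$, take a new atom $z_c$ and put
\[
F_c=\bb(\nm{Gap}\to z_c),\qquad E_c=\bb\neg z_c,\qquad\mu_c=(\chi\to F_c)\wedge(\neg\chi\to E_c).
\]
Informally, $F_c$ and $E_c$ say that the cell is full or empty, and $\mu_c$ says that it stores the value of $\chi$. Note that $\neg(F_c\wedge E_c\wedge\kappa_0)$ is cheap.

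For the empty node $t$, let $\ctx t\gamma=\gamma$. If $t$ extends $s$ by $(\Box\psi,\kappa)$ and $I$ is an initial segment of its cells, let
\[\ctx{t,I}\gamma=\ctx s\Diamond\bigl(\neg\psi\wedge\kappa\wedge\textstyle\bigwedge_{c\in I}\mu_c\wedge\gamma\bigr),\]
and write $\ctx t$ when $I$ contains all the cells of $t$. For $c=(t,\chi)$, with $I$ the cells of $t$ before $c$, define
\[\alpha_c=\ctx{t,I}\chi,\qquad\nm{Hyp}_c=(\alpha_c\to\bb F_c)\wedge(\neg\alpha_c\to\bb E_c).\]
These formulas have size $2^{O(nd)}$ and modal depth $O(d)$. Moreover, $\alpha_c$ contains $z_{c'}$ only for $c'<c$.

\begin{lemma}\label{tree}
$\bigwedge_c\nm{Hyp}_c\to\varphi^*$ is cheap.
\end{lemma}
\begin{proof}
Each $\ctx{t,I}$ is a string of at most $d$ guarded diamonds. So it is cheaply monotone, it distributes over finite disjunctions (including the empty one), and $\bb\delta\wedge\ctx{t,I}\gamma\to\ctx{t,I}(\gamma\wedge\delta)$ is cheap. Under $\bigwedge_c\nm{Hyp}_c$ we first derive, for non-empty $t$ and basic $\chi$,
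\[\text{(a)}\quad\ctx{t,\varnothing}\top\to\ctx t\top,\qquad\qquad\text{(b)}\quad\neg(\ctx t\chi\wedge\ctx t\neg\chi).\]

For (a), add the cells one at a time. Assume $\ctx{t,I}\top$, and let $c=(t,\chi)$ be the next cell. If $\alpha_c$ holds, we get $\ctx{t,I}(\chi\wedge F_c)$. If not, we get $\ctx{t,I}(\neg\chi\wedge E_c)$. Either gives $\ctx{t,I}\mu_c$.

For (b), use Lemma \ref{flat} unless the last kind in $t$ is $\kappa_0$. In that case let $c=(t,\chi)$. We have $\bb F_c$ or $\bb E_c$. The former together with $\ctx t\neg\chi$, or the latter together with $\ctx t\chi$, gives $\ctx t(F_c\wedge E_c\wedge\kappa_0)$, which is refutable. For the empty node, (b) is a tautology.

Now treat atoms and boxes as propositional variables. Let $\sigma$ be a truth assignment satisfying (a), (b) and the instances of monotonicity and distribution used below. Call $t$ \emph{alive} if $\sigma(\ctx t\top)=1$. The alive nodes form a $\Lambda$-model in which each node sees its alive children, and also itself if $\Lambda=T$. An atom $p$ holds at $t$ iff $\sigma(\ctx tp)=1$. For alive $t$ and subformulas $\gamma$ of $\varphi^*$ of depth at most $d-|t|$, we claim that
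\[t\models\gamma\ \Rightarrow\ \sigma(\ctx t\neg\gamma)=0,\qquad t\not\models\gamma\ \Rightarrow\ \sigma(\ctx t\gamma)=0.\]
Atoms are handled by (b), and Boolean connectives by monotonicity and distribution. Let $\gamma=\Box\psi$.

Suppose $\sigma(\ctx t\neg\Box\psi)=1$. Then $\sigma(\ctx t\Diamond(\neg\psi\wedge\kappa))=1$ for some kind $\kappa$. By (a), the child $t'$ given by $(\Box\psi,\kappa)$ is alive, and $\sigma(\ctx{t'}\neg\psi)=1$. By induction $t'\not\models\psi$, so $t\not\models\Box\psi$.

Suppose $t\not\models\Box\psi$, with a successor $t'$ refuting $\psi$. By induction $\sigma(\ctx{t'}\psi)=0$, so $\sigma(\ctx{t'}\neg\psi)=1$ because $t'$ is alive. Hence $\sigma(\ctx t\neg\Box\psi)=1$, using axiom $T$ if $t'=t$. By (b), $\sigma(\ctx t\Box\psi)=0$. This proves the claim.

Since $\varphi^*$ is valid, the claim at the empty node gives $\sigma(\varphi^*)=1$. The instances used can be listed independently of $\sigma$, with boundedly many for each node, successor and subformula. So $\varphi^*$ is a tautological consequence of (a), (b) and $2^{O(nd)}$ cheap formulas.
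\end{proof}

It remains to remove the hypotheses, and this is done by forgetting.

\begin{theorem}\label{single}
Let $\Lambda\in\{K,T\}$. Every $\Lambda$-valid $\varphi\in\LF$ of size $n$ and modal depth less than $d$ has a derivation in $\Lambda+\Ax$ of size $2^{O(nd)}$, using $O(nd)$ auxiliary atoms.
\end{theorem}
\begin{proof}
Take a new atom $o$, and $O(nd)$ further atoms with which to write cell numbers in binary. Let $\nm{Tag}_c$ say that $o$ is true and that these atoms spell $c$. For static $\gamma$, obtain $\gamma^\circ$ by replacing each $\Box\delta$ with $\Box(\neg o\to\delta^\circ)$, and each $z_c$ with
\[Z_c=\bigvee_{\tau,u}(\nm{Gap}_{\tau,u}^\circ\wedge D_{c,\tau,u}),\qquad\text{where }D_{c,\tau,u}=\Diamond(\nm{Tag}_c\wedge u\wedge\tau^\circ).\]
The outer diamond of $D_{c,\tau,u}$ is not relativized. The map $\gamma\mapsto(\neg o\to\gamma^\circ)$ preserves the axioms and rules of $\Lambda$, up to boundedly many extra lines each. By Lemma \ref{tree}, the following formula is therefore cheap for $j=N$:
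\[S_j=\Bigl(\neg o\wedge\bigwedge_{c\le j}\nm{Hyp}_c^\circ\wedge\bigwedge_{c>j}(\bb E_c)^\circ\Bigr)\to(\varphi^*)^\circ.\]

\emph{Filling a cell.} Fix $j$ and $u$, and let $a$ be the assignment making all literals of $\nm{Tag}_j\wedge u$ true. Apply necessitation for $[a,\eps]_0$ to a derived formula, and reduce by Lemma \ref{cost}(1). Under a relativized box the new conjunct is trivial, because $a$ makes $o$ true. In particular $\tau^\circ$, which has no atoms outside boxes, is unchanged in both copies, and hence so is $\Diamond\tau^\circ$. For $(c,u')\ne(j,u)$, the formula $D_{c,\tau,u'}$ is unchanged because $a$ falsifies $\nm{Tag}_c\wedge u'$. Finally, $D_{j,\tau,u}$ becomes equivalent to $\Diamond\tau^\circ$.

Thus, in a derived formula built from atoms, the $D$'s and the $\Diamond\tau^\circ$ by Boolean connectives and relativized boxes, we may cheaply replace all $D_{j,\tau,u}$ by the corresponding $\Diamond\tau^\circ$. The size does not grow. Doing this for each $u$ in turn replaces $Z_j$ by $\bigvee_{\tau,u}(\nm{Gap}^\circ_{\tau,u}\wedge\Diamond\tau^\circ)$, which follows from $\nm{Gap}^\circ$. So $(\bb F_j)^\circ$ turns into a cheap theorem, while $\gamma^\circ$ is unchanged whenever $z_j$ does not occur in $\gamma$.

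\emph{From $S_j$ to $S_{j-1}$.} Let $R$ be the antecedent of $S_j$ without $\nm{Hyp}_j^\circ$. Propositionally, $S_j$ gives
\[R\wedge\alpha_j^\circ\wedge(\bb F_j)^\circ\to(\varphi^*)^\circ\quad\text{and}\quad R\wedge\neg\alpha_j^\circ\wedge(\bb E_j)^\circ\to(\varphi^*)^\circ.\]
Neither $R$ nor $\alpha_j^\circ$ involves cell $j$. Filling that cell in the first formula gives $R\wedge\alpha_j^\circ\to(\varphi^*)^\circ$. Together with the second, this yields $S_{j-1}$. After $N$ such steps, $S_0$ is cheap.

\emph{Emptying all cells.} Let $b$ make $o$ false and set nothing else. Apply necessitation for $[b,\eps]_1$ to $S_0$, and reduce. The hypothesis $\neg o$ becomes true. For $\gamma$ over $P$, the formula $\gamma^\circ$ becomes equivalent to $\gamma$ in both copies. This follows by induction, since $\Box((\neg o\to\delta)\wedge\delta)$ is equivalent to $\Box\delta$. As $b$ falsifies $\nm{Tag}_c$, the formula $Z_c$ becomes equivalent in both copies to
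\[\textstyle\bigvee_{\tau,u}\bigl(\nm{Gap}_{\tau,u}\wedge\Diamond(\nm{Tag}_c\wedge u\wedge\tau)\bigr).\]
This is cheaply refutable by the definition of $\nm{Gap}_{\tau,u}$. Hence every $(\bb E_c)^\circ$ becomes a cheap theorem, and we obtain $\varphi^*$. Lemma \ref{cost}(2) gives $\varphi$. The atoms $z_c$ do not occur in the final derivation.
\end{proof}

Since the formulas $\varphi_m$ are $K$-valid and have bounded modal depth, Theorems \ref{double} and \ref{single} combine into the main separation.

\begin{corollary}
Let $\Lambda\in\{K,T,K4,S4\}$. For infinitely many $n$, some formula of $\LF$ of size $n$ has a derivation of size $2^{O(n)}$ in $\Lambda+\Ax$, using $O(n)$ auxiliary atoms, while all its pure derivations have $2^{2^{\Omega(n/\log^2n)}}$ lines.
\end{corollary}

\section{Other base logics}\label{other}

\subsection{Euclidean logics}

With negative introspection, reducing first already gives single-exponential derivations.

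\begin{proposition}
Let $\Lambda\in\{K5,S5\}$. Every $\Lambda$-valid $\varphi\in\LF$ of size $n$ and modal depth less than $d$ has a pure derivation in $\Lambda+\Ax$ of size $2^{O(nd)}$.
\end{proposition}
\begin{proof}
Let $u$ range over valuations of the atoms of $\varphi$. For a subformula $\psi$ of $\varphi^*$, obtain $\psi_u$ by evaluating the atoms outside boxes according to $u$ and replacing each outermost $\Box\chi$ by $\Box\Box\chi$. For $j=1,2$, the schemas $\Box\Box\chi\to\Box^j\Box\chi$ and $\neg\Box\Box\chi\to\Box^j\neg\Box\chi$ are theorems of $K5$. They extend by induction to Boolean combinations of boxes. Within the size bound we therefore derive
\[\Box^j\psi\lr\textstyle\bigwedge_u(\Diamond^ju\to\psi_u)\quad(j=1,2),\qquad\text{and also}\quad\Diamond u\to\Diamond\Diamond u.\]

Let a truth assignment $\sigma$ satisfy all these formulas. Form a cluster $C=\{u:\sigma(\Diamond\Diamond u)=1\}$, and add a root with the atoms of $\sigma$ that sees $\{u:\sigma(\Diamond u)=1\}\subseteq C$. This model is Euclidean. By induction, $u\in C$ satisfies $\psi$ iff $\sigma(\psi_u)=1$, and the root satisfies $\psi$ iff $\sigma(\psi)=1$.

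For $S5$, add $u\to\Diamond u$ and $\Diamond\Diamond u\to\Diamond u$ to the list. These make the root bisimilar to a point of $C$. In both cases $\varphi^*$ is a tautological consequence of the list, and Lemma \ref{cost}(2) applies.
\end{proof}

\subsection{Transitive logics}

For $K4$ and $S4$ there is an obstacle to extending Theorem \ref{single}. By the \emph{exponential hierarchy} we mean nondeterministic time $2^{n^{O(1)}}$ with oracles from the polynomial hierarchy. The proof is a succinct form of Ladner's encoding \cite{Lad}.

\begin{proposition}
Let $\Lambda\in\{K4,S4\}$. Then $\Lambda$-validity in $\LF$ is {\sc ExpSpace}-hard. Hence, unless {\sc ExpSpace} is contained in the exponential hierarchy, the valid formulas do not all have derivations of size $2^{n^{O(1)}}$ in $\Lambda+\Ax$.
\end{proposition}
\begin{proof}
Consider quantified Boolean formulas with variables $X_i$ for $i<2^m$, quantified in increasing order, existentially for even $i$ and universally for odd $i$. The input is a circuit $C$. The matrix contains the clause $\bigvee_{l=1}^3(X_{i_l}=e_l)$ iff $C(i_1,e_1,i_2,e_2,i_3,e_3)=1$. Deciding truth is {\sc ExpSpace}-hard, by the Cook--Levin construction and the equality of {\sc ExpSpace} with alternating exponential time \cite{CKS}.

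Write $\nm{Pos}(i,e)$ for $\nm{Rec}_{\mathsf B}(i,e)$. Let $\nm{St}(j)$ say that exactly one of $\nm{Pos}(i,0)$ and $\nm{Pos}(i,1)$ holds for each $i<j$, and that both hold for each $i\ge j$. Put $\nm{Next}(i,e)=\Diamond_{\mathsf C}(\nm{St}(i+1)\wedge\nm{Pos}(i,e))$. Let $\Psi$ be the conjunction of $\Diamond_{\mathsf C}\nm{St}(0)$ and
\begin{gather*}
\Box_{\mathsf C}\forall i\,\bigl(\nm{St}(i)\to(i\text{ even}\wedge\exists e\,\nm{Next}(i,e))\vee\forall e\,\nm{Next}(i,e)\bigr),\\
\Box_{\mathsf C}\bigl(\nm{St}(2^m)\to\forall\vec\imath\,\vec e\,(C(\vec\imath,\vec e)\to\textstyle\bigvee_l\nm{Pos}(i_l,e_l))\bigr).
\end{gather*}
Using quantified variables for gates and arithmetic, this is a template of polynomial size and modal depth $4$.

Suppose $\Psi^\flat$ holds in a transitive model. Then its two boxed conditions apply at every reachable $\mathsf C$-world. Also, $\nm{Pos}(i,e)$ holds at a world whenever it holds at a successor. So passing from stage $i$ to stage $i+1$ preserves the values already chosen, and $\Psi^\flat$ provides a winning strategy for the existential player.

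Conversely, label the nodes of a winning strategy tree by $\mathsf C$. At each node attach $\mathsf B$-records of the values already chosen and of both values of each later variable. The reflexive transitive closure satisfies $\nm{Clean}_5\wedge\Psi^\flat$ at its root. By Lemma \ref{quant}, the input is false iff $\neg(\nm{Clean}_5\wedge\Psi^\sharp)$ is $\Lambda$-valid.

Finally, the correctness of a derivation, including its tautologies and its lists of choices, can be checked in the polynomial hierarchy. Guessing a derivation of size $2^{n^{O(1)}}$ would put validity in the exponential hierarchy.
\end{proof}

\section{Conclusions}

Over $K$ and $T$, removing forgetting and then reasoning in modal logic can take doubly exponentially many lines, and so can any method confined to the atoms of the conclusion. The same axioms give single-exponential derivations of all valid formulas of $\LF$ once other atoms are allowed. They cannot give polynomial ones, even for formulas without forgetting.

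Three questions remain open. For $K$ and $T$, the worst-case size lies between $2^{\Omega(n)}$ and $2^{O(n^2)}$, and we have not determined the exponent. For $K4$ and $S4$, our argument against single-exponential derivations with arbitrary atoms is conditional. Lastly, the proof of Theorem \ref{static}(1) does not cover $S4$, and we do not know whether $S4+\Ax$ needs exponentially many lines on some static formulas.

\end{document}
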